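\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\J}{\boldsymbol{J}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fi}{F_{\mathrm{inf}}}
\newcommand{\Fa}{F_{\mathrm{av}}}
\newcommand{\Fs}{F_{\mathrm{sup}}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Noise Floors of Linearised Opto-Electronic Coherent Ising Machines on Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise of fixed variance keeps an opto-electronic coherent Ising machine away from the optimum of its relaxed objective. Pramanik, Chatterjee and Oza bounded this error for the linearised, unit-gain machine with a constant step-size, and their bound grows linearly with the number of spins $n$. We determine how far any choice of step-sizes can reduce the error in that model, for strictly convex objectives whose unconstrained minimiser is feasible. We measure the error in units of the noise variance times the largest Hessian eigenvalue, and take the worst case over Hessians of effective rank at most $r$, where $C_0\log n\le r\le n$. The optimal long-run error has order $n^{4/5}r^{1/5}$ at the worst iterations of a deterministic schedule, and $n^{3/4}r^{1/4}$ on average over the iterations. At the best iterations it has order $\sqrt{nr}$, provided the long-run error at the others is at most $e^r$. Without that proviso it has order $\min\{\sqrt{nr},n^{1/3}r\}$. The last three lower bounds hold even for random step-sizes chosen by feedback, with full knowledge of the problem. One explicit coupling matrix gives the first three lower bounds, and one family of periodic schedules attains them.
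\end{abstract}

\section{Introduction}\label{sec:intro}

Coherent Ising machines (CIMs) minimise quadratic energies by passing analog spin amplitudes repeatedly through a feedback loop. In the opto-electronic oscillator (OEO) design of B\"ohm et al.\,\cite{bohm}, the feedback is computed electronically, so its strength can be changed at every round trip. The noise contributed by the hardware cannot be changed so easily. This raises the question of how much of its effect can be removed through the feedback strength alone.

Pramanik et al.\,\cite{source} linearised the OEO-CIM and identified it with noisy gradient-descent, the feedback strength $\beta$ being the step-size. For constant $\beta$ and noise of variance $\sigma^2$, they gave the bound
\begin{equation}\label{eq:source}
\liminf_{k\to\infty}\ex[E(\s^{(k)})-E^*]\le\frac{\bar\lambda}{2\mu}\Big(\beta c^2+\frac{n\sigma^2}{\beta}\Big),
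\end{equation}
where $\bar\lambda$, $\mu$ and $c$ are the smoothness, Polyak--\L ojasiewicz (PL) and Lipschitz constants. They took the last term as a sign of poor scaling with $n$. Their remedy multiplies the noise by a vanishing step-size, which requires the noise to be under the user's control. Since \eqref{eq:source} is only an upper bound and concerns only constant steps, it leaves open whether the scaling is unavoidable when the noise is fixed.

The closest earlier work comes from numerical analysis and control. Long Chebyshev steps accelerate gradient-descent on quadratics\,\cite{young}, and Lebedev and Finogenov found a stable order for them\,\cite{lf}. Agarwal, Goel and Zhang\,\cite{agz} bounded the response of that ordering to additive perturbations by a power of the condition number. Mohammadi, Razaviyayn and Jovanovi\'c\,\cite{mrj} proved lower bounds on noise amplification in the noise model used here, for momentum methods with constant parameters. Varying steps have also been studied under gradient noise, which is multiplied by the step-size\,\cite{ps,gs,sample}, and finite-horizon optima under additive errors appear in\,\cite{exact}. The recent lower bounds for step-size schedules in\,\cite{mc,ly} concern noiseless convergence rates on general convex functions. To our knowledge, the smallest steady-state error attainable by step-sizes under fixed additive noise has not been determined before.

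\section{The Linearised OEO-based Coherent Ising Machine}\label{sec:model}

The relaxed objective is $E(\s)=\frac12\s^\top\J\s+\h^\top\s$, to be minimised over $[-\frac12,\frac12]^n$. We assume that $\Q=\frac12(\J+\J^\top)$ is positive definite and that $\s^*=-\Q^{-1}\h$ is feasible. Then $E^*=E(\s^*)$, and the PL inequality assumed in\,\cite{source} holds. The transfer function of the machine is $\cos^2(u-\frac\pi4)-\frac12=\frac12\sin2u$. As in\,\cite{source}, we set the gain to $1$ and replace this function by $u$. All our results concern the resulting recursion on $\mathbb{R}^n$,
\begin{equation}\label{eq:ecim}
\s^{(k+1)}=\s^{(k)}-\beta_k\nabla E(\s^{(k)})+\boldsymbol\zeta^{(k)},\qquad \boldsymbol\zeta^{(k)}\sim\mathcal N(\boldsymbol0,\sigma^2\I),
\end{equation}
started from an arbitrary fixed vector $\s^{(0)}$.

Let $(\F_k)$ be a filtration containing the history before the noise $\boldsymbol\zeta^{(k)}$ is drawn, together with any auxiliary randomness. The noise $\boldsymbol\zeta^{(k)}$ is independent of $\F_k$. A \emph{rule} is any sequence of real, $\F_k$-measurable step-sizes $\beta_k$. A rule may thus use $\J$, $\h$, $\sigma$ and all the states so far, and its steps may be random, negative or unbounded. A \emph{schedule} is a deterministic rule.

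Let $\bar\lambda$ be the largest eigenvalue of $\Q$. By rescaling $E$ we take $\bar\lambda=1$, so that step-sizes are measured in units of $1/\bar\lambda$. With $\x_k=(\s^{(k)}-\s^*)/\sigma$, the normalised error is
\begin{equation}
\Delta_k=\ex[\x_k^\top\Q\x_k]=\frac{2}{\sigma^2\bar\lambda}\,\ex[E(\s^{(k)})-E^*]\in[0,\infty].
\end{equation}
We distinguish three \emph{noise floors}:
\begin{equation}
\Fi=\liminf_{k\to\infty}\Delta_k,\qquad
\Fa=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\Delta_k,\qquad
\Fs=\limsup_{k\to\infty}\Delta_k.
\end{equation}
They describe reading the machine at a chosen iteration, at a random one, and at the least favourable one. The first is the quantity in \eqref{eq:source}.

For $2\le r\le n$, let $\mathcal Q(n,r)$ be the set of positive definite $n\times n$ matrices with largest eigenvalue $1$ and trace at most $r$. Thus $r$ bounds the \emph{effective rank} $\tr\Q/\bar\lambda$. The most recent noise term alone gives
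\begin{equation}\label{eq:trivial}
\Delta_k\ge\tr\Q\qquad(k\ge1).
\end{equation}
For a constant $\beta\in(0,2)$, summing a geometric series shows that all three floors equal
\begin{equation}\label{eq:const}
\sum_{\lambda}\frac{\lambda}{1-(1-\beta\lambda)^2}=\sum_\lambda\frac1{\beta(2-\beta\lambda)}\ge\frac n4,
\end{equation}
where $\lambda$ runs over the $n$ eigenvalues of $\Q$. For any other constant $\beta$ they are infinite. Our task is to locate the optimal floors between $r$ and $n$.

\section{Main Contributions}\label{sec:contri}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, and $C_0\ge800$ is a sufficiently large absolute constant. Given $r$, we call a rule \emph{tame} if $\Fs\le e^r$. For example, if $r\ge\log(n/\sigma^2)$, then every rule with $\ex\|\s^{(k)}-\s^*\|^2\le n$ for all $k$ is tame. Here $n$ is the squared diameter of the feasible region.

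Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $C_0\log n\le r\le n$. There is an explicit $\Q\in\mathcal Q(n,r)$, with condition number at most $8n/r$, on which the following hold.
\begin{enumerate}
\item[(a)] For $B\in[1,\infty]$, every tame rule that has $\beta_k\le B$ from some fixed iteration onwards satisfies $\Fi\gtrsim\sqrt{nr}+n/\sqrt B$.
\item[(b)] Every schedule satisfies $\Fi^4\,\Fs\gtrsim n^4r$. In particular, $\Fs\gtrsim n^{4/5}r^{1/5}$.
\item[(c)] Every rule satisfies $\Fa\gtrsim n^{3/4}r^{1/4}$.
\end{enumerate}
\end{theorem}

These bounds are attained without feedback and without knowledge of any eigenvalue other than the largest.

\begin{theorem}\label{thm:upper}
For every power of two $T\ge2$ there is a periodic schedule $\mathcal S_T$, with period $2(T-1)$ and steps in $[1,T^2/4]$, such that for all $2\le r\le n$ and all $\Q\in\mathcal Q(n,r)$,
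\begin{equation}\label{eq:upper}
\Fi\lesssim\sqrt{nr}+\frac nT,\qquad \Fa\lesssim rT^3+\frac nT,\qquad \Fs\lesssim rT^4+\frac nT.
\end{equation}
The first bound holds along the ends of the periods.
\end{theorem}

To match (a), (b) and (c), take $T$ to be the largest power of two not exceeding $2T_0$, where $T_0$ is $\min\{\sqrt B,\sqrt{n/r}\}$, $(n/r)^{1/5}$ and $(n/r)^{1/4}$, respectively. In the first case the steps are at most $B$, and the schedule is tame because $\Fs\lesssim n^2$ while $e^r\ge n^{C_0}$. The trade-off in (b) is attained throughout the range $(n/r)^{1/5}\le T\le2\sqrt{n/r}$. Hence every part of Theorem~\ref{thm:lower} is sharp up to a constant.

In particular, when $r$ is much smaller than $n$, the linear dependence on $n$ in \eqref{eq:source} can be avoided without modulating the noise. However, for tame rules in the worst case, the term $n\sigma^2/\beta$ decreases only with the square root of the largest permitted step, and the gain stops at $\sqrt{nr}$.

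Tameness cannot be dropped from (a), and we also find the answer without it.

\begin{theorem}\label{thm:wild}
For all $2\le r\le n$,
\[
\sup_{\Q\in\mathcal Q(n,r)}\ \inf_{\text{rules}}\ \Fi\ \asymp\ \min\{\sqrt{nr},\,n^{1/3}r\}.
\]
The upper bound is attained by a schedule that depends on the spectrum of $\Q$.
\end{theorem}

The main difficulty in the lower bounds is that the step $1/\lambda$ erases an entire eigenspace, and a rule can time its long steps by watching the noise. We deal with both by tracking a weighted geometric mean of the energies of the eigenspaces. The spectrum is chosen so that no step can reduce this mean by much. The method is modelled on entropy-power arguments in control\,\cite{ne}, and the spectrum is a discrete relative of the arcsine laws that equalise logarithmic contraction rates; see\,\cite{ap}.

\section{Preliminary Remarks and Notation}\label{sec:pre}

\begin{enumerate}
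\item Logarithms are natural, and $u^+=\max\{u,0\}$.
\item Equation \eqref{eq:ecim} reads $\x_{k+1}=(\I-\beta_k\Q)\x_k+\boldsymbol\xi_k$ with $\boldsymbol\xi_k$ standard Gaussian. As the noise is isotropic, we may work in an eigenbasis of $\Q$. The eigenvectors of our hard matrices can be chosen arbitrarily.
\item A \emph{word} $I$ is a finite sequence of step-sizes. We write $\Sigma_I$ for its sum and $p_I(\lambda)=\prod_{\beta\in I}(1-\beta\lambda)$ for its polynomial. The empty word has polynomial $1$. Subwords are always contiguous.
\item Put $g_0(\lambda)=\lambda$, $g_{j+1}=4g_j(1-g_j)$ and $\Phi_j=\prod_{i<j}(1-g_i)$. The polynomial $\Phi_j$ is a Fej\'er kernel of degree $2^j-1$, with $\Phi_j(0)=1$. Each $g_j$ maps $[0,1]$ into itself, and $g_j=4^j\lambda\Phi_j$ by induction. Hence, for $0<\lambda\le1$,
\begin{equation}\label{eq:fejer}
0\le\Phi_j(\lambda)\le\min\{1,4^{-j}/\lambda\},\qquad g_j(\lambda)\le4^j\lambda.
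\end{equation}
\end{enumerate}

\section{Effect of Noise on an Eigenspace}\label{sec:noise}

Under a schedule, the second moment $v$ of an eigen-coordinate evolves as $v\mapsto(1-\beta_k\lambda)^2v+1$. This fails under feedback, because $\beta_k$ is correlated with the state. An inverse-moment estimate of a standard kind provides a substitute.

A \emph{block} is a set of $m_i\ge8$ eigen-coordinates with a common eigenvalue $\lambda_i$. Let $\x_{i,k}$ be the corresponding part of $\x_k$, and set $Y_{i,k}=2\|\x_{i,k}\|^2/m_i$. For disjoint blocks,
\begin{equation}\label{eq:cost}
\Delta_k\ge\frac12\sum_im_i\lambda_i\,\ex Y_{i,k}.
\end{equation}

\begin{lemma}\label{lem:gauss}
With $q=m_i/8$, every rule satisfies
\begin{align}
\ex[Y_{i,k+1}^{-q}\mid\F_k]&\le\big((1-\beta_k\lambda_i)^2Y_{i,k}+1\big)^{-q},\label{eq:inv}\\
\ex[\log Y_{i,k+1}\mid\F_k]&\ge\log\big((1-\beta_k\lambda_i)^2Y_{i,k}+1\big).\label{eq:log}
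\end{align}
\end{lemma}

\begin{proof}
Condition on $\F_k$, and write $m=m_i$, $a=(1-\beta_k\lambda_i)^2\|\x_{i,k}\|^2$ and $X=\|\x_{i,k+1}\|^2$. Then $\ex e^{-tX}=(1+2t)^{-m/2}e^{-at/(1+2t)}$. Insert this in $X^{-q}=\Gamma(q)^{-1}\int_0^\infty t^{q-1}e^{-tX}dt$ and substitute $u=t/(1+2t)$ to get
\[
\ex X^{-q}=\frac1{\Gamma(q)}\int_0^{1/2}u^{q-1}(1-2u)^{m/2-q-1}e^{-au}\,du.
\]
Since $m/2-q-1\ge m/4$, the middle factor is at most $e^{-mu/2}$. Thus $\ex X^{-q}\le(a+m/2)^{-q}$, which is \eqref{eq:inv}. Jensen's inequality then gives \eqref{eq:log}.
\end{proof}

\section{Convergence Analysis: Lower Bounds}\label{sec:lower}

\subsection{A Hard Coupling Matrix}

Under the hypotheses of Theorem~\ref{thm:lower}, set
\[
\rho=\lfloor r/100\rfloor,\qquad D=\lceil\sqrt{n/r}\,\rceil,\qquad N=\rho D,\qquad \mu=\frac1{2D^2}.
\]
We have $r\ge100$ and $n/r\le D^2\le4n/r$, so that
\begin{equation}\label{eq:params}
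\rho\ge r/200\ge4\log n,\qquad \mu\ge r/(8n)\ge8/n.
\end{equation}
The matrix $\Q$ consists of the following blocks:
\begin{enumerate}
\item a \emph{top} block, indexed by $*$, with eigenvalue $1$ and dimension $8\rho$;
\item \emph{probe} blocks $i=1,\dots,N$, with
\[
\lambda_i=\frac{\rho^2}{\rho^2+(i-\frac12)^2},\qquad m_i=8+\Big\lfloor\frac1{D\lambda_i}\Big\rfloor;
\]
\item a \emph{bulk} block $i=0$, with eigenvalue $\lambda_0=\mu$, on the remaining $m_0$ dimensions.
\end{enumerate}
The bulk needs long steps to shed its noise. The probes limit how often long steps can be taken, and the top block charges for their length.

For the probes, $1/\lambda_i\le1+D^2\le2D^2$, so $m_i\le10D$. The top and probe blocks therefore use at most $18\rho D^2\le3n/4$ dimensions, and $m_0\ge n/4\ge8$. It follows that
\begin{equation}\label{eq:mass}
m_0\lambda_0\ge r/32\ge\rho,\qquad m_i\lambda_i\ge1/D\quad(1\le i\le N).
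\end{equation}
The series defining the probe eigenvalues, continued to infinity, sums to $\frac{\pi\rho}2\tanh\pi\rho$. Hence $\tr\Q\le8\rho+(4\pi\rho+\rho)+n\mu\le22\rho+r/2\le r$. So $\Q\in\mathcal Q(n,r)$, and its condition number is $1/\mu\le8n/r$.

The next lemma says that, apart from one probe which it may erase, no step contracts the product of the probe energies by more than $e^{O(\rho)}$. Long steps expand it.

\begin{lemma}\label{lem:product}
For $\tau\in\{1,\dots,D\}$, $\eta\in(0,1]$ and every real $\beta$,
\[
\sum_{i=1}^{\rho\tau}\log\max\{(1-\beta\lambda_i)^2,\eta\}\ \ge\ \frac\rho\tau\min\{\beta^+,\tau^2\}-8\rho+\log\eta.
\]
\end{lemma}

\begin{proof}
Write $M=\rho\tau$ and $t_i=i-\frac12$. We use Euler's product $\cos\pi z=\prod_{i\ge1}(1-z^2/t_i^2)$. On the imaginary axis it gives
\begin{equation}\label{eq:cosh}
\prod_{i=1}^M(1-\lambda_i)=\prod_{i=1}^M(1+\rho^2/t_i^2)^{-1}\ge\frac1{\cosh\pi\rho}\ge e^{-\pi\rho}.
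\end{equation}
If $\beta\le1$, the sum in the lemma is therefore at least $-2\pi\rho$, while the claimed bound is at most $-7\rho$.

If $\beta>1$, put $z=\rho\sqrt{\beta-1}$, so that $1-\beta\lambda_i=(1-\lambda_i)(1-z^2/t_i^2)$. Let $\Pi(z)=\prod_{i=1}^M|1-z^2/t_i^2|$. Since $\sum_{i>M}t_i^{-2}\ge1/(M+\frac12)\ge1/(2M)$, we have
\begin{equation}\label{eq:cos}
\Pi(z)=\frac{|\cos\pi z|}{\prod_{i>M}(1-z^2/t_i^2)}\ge|\cos\pi z|\,e^{z^2/(2M)}\qquad(0\le z\le M).
\end{equation}
For $z\ge M$ every factor of $\Pi$ is increasing, so $\Pi(z)\ge\Pi(M)\ge e^{M/2}$. For $z<M$, choose $j\le M$ with $|z-t_j|\le\frac12$. Then
\[
|1-\beta\lambda_j|=|z-t_j|\,\frac{z+t_j}{\rho^2+t_j^2}\le2|z-t_j|\le|\cos\pi z|.
\]
By \eqref{eq:cosh} and \eqref{eq:cos}, the product of the other $M-1$ factors $|1-\beta\lambda_i|$ is at least $e^{-\pi\rho+z^2/(2M)}$. This holds at $z=t_j$ too, by continuity. The $j$th term of the sum is at least $\log\eta$.

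In both cases the sum is at least $\min\{z^2,M^2\}/M-2\pi\rho+\log\eta$. Finally,
\[
\frac{\min\{z^2,M^2\}}M=\frac\rho\tau\min\{\beta-1,\tau^2\}\ge\frac\rho\tau\min\{\beta,\tau^2\}-\rho,
\]
and $2\pi+1<8$.
\end{proof}

\subsection{A Recurrence for the Geometric Mean}

Call weights $w_0,\dots,w_N\ge0$ \emph{admissible} if they sum to $1$ and $\rho w_i\le2m_i\lambda_i$ for all $i$. Given such weights and $\eta\in(0,1]$, define
\[
G_k=\exp\Big(\sum_iw_i\,\ex\log Y_{i,k}\Big),\qquad
L(\beta)=\Big(-\sum_iw_i\log\max\{(1-\beta\lambda_i)^2,\eta\}\Big)^+.
\]
Note that $0\le L(\beta)\le\log(1/\eta)$.

\begin{lemma}\label{lem:rec}
For every rule and every $k\ge1$ with $\Delta_k,\Delta_{k+1}<\infty$, we have $1\le G_k\le4\Delta_k/\rho$ and
\begin{equation}\label{eq:rec}
G_{k+1}\ge e^{-\gamma_k}(G_k+1),\qquad\text{where }\ \gamma_k=\ex L(\beta_k)+4\eta\Delta_k/\rho.
\end{equation}
\end{lemma}

\begin{proof}
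The logarithms are integrable by \eqref{eq:cost} and \eqref{eq:inv}, and $G_k\ge1$ by \eqref{eq:log}. Jensen's inequality, admissibility and \eqref{eq:cost} give
\begin{equation}\label{eq:amgm}
G_k\le\sum_iw_i\,\ex Y_{i,k}\le4\Delta_k/\rho.
\end{equation}
Let $a_i=\max\{(1-\beta_k\lambda_i)^2,\eta\}$. For $Y\ge0$ we have $((1-\beta_k\lambda_i)^2Y+1)(1+\eta Y)\ge1+a_iY$. So \eqref{eq:log} implies
\[
\ex[\log Y_{i,k+1}\mid\F_k]\ge\log(1+a_iY_{i,k})-\eta Y_{i,k}.
\]
The function $u\mapsto\log(1+e^u)$ is convex and increasing. We average with the weights $w_i$, take expectations, and apply Jensen's inequality to both operations. Together with \eqref{eq:amgm}, this gives
\[
\log G_{k+1}\ge\log\big(1+e^{-\ex L(\beta_k)}G_k\big)-4\eta\Delta_k/\rho.
\]
Since $L\ge0$, \eqref{eq:rec} follows.
\end{proof}

We use two choices of weights. The \emph{uniform weights} are $w_0=0$ and $w_i=1/N$ for $i\ge1$. They are admissible by \eqref{eq:mass}, and Lemma~\ref{lem:product} with $\tau=D$ gives
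\begin{equation}\label{eq:Luni}
L(\beta)\le\frac{A}{D}\quad\text{for all real }\beta,\qquad\text{where }\ A=8+\frac{\log(1/\eta)}\rho.
\end{equation}
For $\tau\in\{1,\dots,D\}$, the \emph{$\tau$-weights} assign $1$ to the bulk, $4\mu\tau/\rho$ to each of the first $\rho\tau$ probes and $0$ to the rest, and are then divided by their sum, which is at least $1$. They are admissible by \eqref{eq:mass}, because $4\mu\tau\le2/D$. Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:Ltau}
L(\beta)\le\Big(\ell(\beta)-4\mu\min\{\beta^+,\tau^2\}\Big)^++4A\mu\tau,
\qquad \ell(\beta)=-\log\max\{(1-\beta\mu)^2,\eta\}.
\end{equation}
Since $-\log(1-u)\le2u$ on $[0,\frac12]$, we also have
\begin{equation}\label{eq:bulk}
\ell(\beta)\le4\mu\beta^+\qquad(\beta\le D^2).
\end{equation}
Thus, for steps up to $\tau^2$, the expansion of the probes cancels the contraction of the bulk.

\subsection{With Tame Rules}

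We prove Theorem~\ref{thm:lower}(a). Take $\eta=e^{-2r}$, so that $A\le408$. For all large $k$, tameness gives $\Delta_k\le2e^r$, and hence $4\eta\Delta_k/\rho\le8e^{-r}\le\mu$ by \eqref{eq:params}.

Suppose that $\gamma_k\le\gamma$ for all large $k$. Iterating \eqref{eq:rec} gives $\liminf G_k\ge1/(e^\gamma-1)$. As $G_k\ge1$ as well, $\liminf G_k\ge1/(2\gamma)$. Therefore $\Fi\ge\rho/(8\gamma)$.

With the uniform weights, \eqref{eq:Luni} allows $\gamma=409/D$, and we obtain $\Fi\gtrsim\rho D\gtrsim\sqrt{nr}$. This proves (a) if $B>D^2$, because then $n/\sqrt B\le\sqrt{nr}$.

If $B\le D^2$, we also use the $\tau$-weights with $\tau=\lceil\sqrt B\,\rceil$. By \eqref{eq:Ltau} and \eqref{eq:bulk}, we may take $\gamma=1633\mu\tau$. This gives $\Fi\gtrsim\rho D^2/\tau\gtrsim n/\sqrt B$, and (a) follows. \qed

\subsection{With Deterministic Step-Sizes}

We prove Theorem~\ref{thm:lower}(b). If the schedule is not tame, then $\Fs>e^r\ge n^5$, and $\Fi\ge1$ by \eqref{eq:trivial}, so the claim holds. Suppose it is tame. For $k\ge1$ we have $\ex\|\x_{*,k}\|^2\ge8\rho$. Since $\beta_k$ is deterministic,
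\[
\Delta_{k+1}\ge8\rho\big((1-\beta_k)^2+1\big)\ge4\rho\beta_k^2.
\]
Hence $\beta_k\le B:=\sqrt{\Fs/\rho}$ for all large $k$, and $B\ge1$. Part (a) yields $\Fi\gtrsim n(\rho/\Fs)^{1/4}$, which is the first assertion. The second follows from $\Fi\le\Fs$. \qed

\subsection{On Average over the Iterations}

We prove Theorem~\ref{thm:lower}(c). We may assume that $\Fa<\infty$, so that every $\Delta_k$ is finite. Use the $\tau$-weights with $\tau=\lceil\sqrt D\,\rceil$ and $\eta=\mu^2$. By \eqref{eq:params}, $\log(1/\eta)\le2\log n\le\rho$, so $A\le9$.

If $\beta\le D^2$, then \eqref{eq:bulk} bounds the first term of \eqref{eq:Ltau} by $4\mu\beta^2/\tau^2\le4\mu\beta^2/D$. If $\beta>D^2$, then $2\mu\beta>1$, and $\log(1/\mu)\le\mu^{-1/2}$ gives
\[
\ell(\beta)\le2\log(1/\mu)\le8\mu^{3/2}\beta^2\le8\mu\beta^2/D.
\]
Thus, for every real $\beta$,
\begin{equation}\label{eq:Lav}
L(\beta)\le\min\{36\mu\tau+8\mu\beta^2/D,\ 2\log n\}.
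\end{equation}

A rule could reserve its long steps for moments when the top block happens to be small, but such moments are rare. For $k\ge1$, let $\mathcal E_k=\{Y_{*,k}\ge\frac12\}$. By \eqref{eq:inv}, $\ex Y_{*,k}^{-\rho}\le1$, so $\mathcal E_k$ fails with probability at most $2^{-\rho}\le n^{-2}$. On $\mathcal E_k$ we have $\|\x_{*,k}\|^2\ge2\rho$, and therefore
\[
\Delta_{k+1}\ge\ex\big[(1-\beta_k)^2\|\x_{*,k}\|^2+8\rho\big]\ge\rho\,\ex[\beta_k^2\mathbf 1_{\mathcal E_k}].
\]
We apply the first bound of \eqref{eq:Lav} on $\mathcal E_k$ and the second on its complement. As $2n^{-2}\log n\le\mu$ and $4\eta\le2\mu/D$, we get
\begin{equation}\label{eq:gammaav}
\gamma_k\le37\mu\tau+\frac{\mu}{\rho D}\,(8\Delta_{k+1}+2\Delta_k).
\end{equation}
On the other hand, Lemma~\ref{lem:rec} gives
\[
\log G_{k+1}-\log G_k+\gamma_k\ge\log\Big(1+\frac1{G_k}\Big)\ge\frac1{2G_k}\ge\frac\rho{8\Delta_k}.
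\]
Let $\bar\Delta_K=K^{-1}\sum_{k=1}^K\Delta_k$. Sum over $1\le k<K$, and use \eqref{eq:gammaav} and the Cauchy--Schwarz inequality:
\[
\frac{\rho(K-1)^2}{8K\bar\Delta_K}\le\log\frac{4K\bar\Delta_K}\rho+37\mu\tau K+\frac{10\mu K\bar\Delta_K}{\rho D}.
\]
Divide by $K$ and pass to a subsequence along which $\bar\Delta_K\to\Fa$. With $y=\Fa/\rho$, we find $1/y\lesssim D^{-3/2}+yD^{-3}$. Whichever term on the right is larger, $y\gtrsim D^{3/2}$. Hence $\Fa\gtrsim r(n/r)^{3/4}$, which completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Without Tameness}

We prove the lower bound in Theorem~\ref{thm:wild}. Let $d_0=\min\{\sqrt{n/r},n^{1/3}\}$, so that the goal is $\Fi\gtrsim rd_0$. If $d_0<3$, apply \eqref{eq:trivial} to $\operatorname{diag}(1,\frac{r-1}{n-1}\I)$. Otherwise let $d=2^j$, with $j\ge0$, be the largest power of two not exceeding $d_0/3$. Put
\[
R=\frac n{27d^2}\ge\max\{d,r/3\},\qquad \theta=\frac r{100R}<1.
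\]
We use a new matrix, with blocks $i=1,\dots,3d$ given by
\[
u_i=\sin^2\phi_i,\qquad\phi_i=\frac{(2i-1)\pi}{12d},\qquad\lambda_i=\theta u_i,\qquad m_i=8+\lfloor Rd^2/i^4\rfloor.
\]
Here $i^2/(36d^2)\le u_i\le i^2/(3d^2)$. These blocks have total dimension at most $26Rd^2<n$ and total trace at most $25\theta R=r/4$. We add one eigenvalue $1$ and set the remaining eigenvalues to $1/(2n)$. The result lies in $\mathcal Q(n,r)$. Since $m_i\lambda_i\gtrsim r/i^2$, \eqref{eq:cost} gives
\begin{equation}\label{eq:EY}
\ex Y_{i,K}\lesssim i^2\Delta_K/r.
\end{equation}

Fix any rule and any $K>d$. Along each sample path, define $V_{i,K-d}=0$ and $V_{i,k+1}=(1-\beta_k\lambda_i)^2V_{i,k}+1$. Then
\[
V_{i,K}=\sum_{l=0}^{d-1}P_l(u_i)^2,\qquad P_l(u)=\prod_{k=K-l}^{K-1}(1-\beta_k\theta u).
\]
The $u_i$ are the $3d$ Chebyshev nodes of $[0,1]$. Their Lagrange basis polynomials take the values $\pm\cot(\phi_i)/(3d)$ at $0$, and these have modulus at most $2/i$. The polynomial $P_l\Phi_j^2$ has degree less than $3d$ and equals $1$ at $0$. Interpolating it and using \eqref{eq:fejer}, we get $1\lesssim\sum_ii^{-5}|P_l(u_i)|$ for each $l$. The triangle inequality in $\mathbb R^d$ then gives, on every sample path,
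\begin{equation}\label{eq:path}
\sqrt d\lesssim\sum_ii^{-5}\sqrt{V_{i,K}}.
\end{equation}

It remains to compare $V$ with $Y$. Let $Z_{i,k}=V_{i,k}/Y_{i,k}$ and $q=m_i/8\ge1$. Since $V_{i,k+1}$ is $\F_k$-measurable, \eqref{eq:inv} with $a=(1-\beta_k\lambda_i)^2$ gives
\[
\ex[Z_{i,k+1}^q\mid\F_k]\le\Big(\frac{aV_{i,k}+1}{aY_{i,k}+1}\Big)^q\le\max\{Z_{i,k},1\}^q\le Z_{i,k}^q+1.
\]
So $\ex Z_{i,K}^q\le d$. Using $i\le3d$ and $R\ge d$, we obtain
\[
\ex Z_{i,K}\le d^{1/q}\le1+\frac dq\le1+\frac{8i^4}{Rd}\le73i^2.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:EY}, $\ex\sqrt{V_{i,K}}\lesssim i^2\sqrt{\Delta_K/r}$. Taking expectations in \eqref{eq:path} yields $\Delta_K\gtrsim rd\gtrsim rd_0$ for every $K>d$. \qed

\section{Proposed Modifications}\label{sec:mod}

\subsection{With Periodic Step-Sizes}

We now construct $\mathcal S_T$. Its components are Chebyshev steps in the order of Lebedev and Finogenov\,\cite{lf}. For $b\ge1$, let $b_\pm=2b\pm2\sqrt{b^2-b}$. Then
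\[
b_++b_-=b_+b_-=4b,\qquad1<b_-\le2\le b_+,\qquad b_+-1=b_+/b_-.
\]
Define words by $W_0(b)=(b)$ and the concatenation $W_{j+1}(b)=W_j(b_+)W_j(b_-)$. By induction, $W_j(b)$ has length $2^j$, sum $4^jb$ and polynomial $1-bg_j$. The following is a pointwise variant of the suffix and infix estimates of\,\cite{lf,agz}.

\begin{lemma}\label{lem:word}
Let $0<\lambda\le1$. Every proper suffix $I$ of $W_j(b)$ satisfies $|p_I(\lambda)|\le1$, and so does the whole word if $b\le2$. Every subword $I$ satisfies $|p_I(\lambda)|\le\max\{1,\lambda\Sigma_I\}$.
\end{lemma}

\begin{proof}
For the whole word, both assertions follow from $0\le g_j\le\min\{1,4^j\lambda\}$. This covers $j=0$, and we proceed by induction. A proper suffix of $W_{j+1}(b)$ is either a suffix of $W_j(b_-)$, or a proper suffix of $W_j(b_+)$ followed by $W_j(b_-)$. Since $b_-\le2$, the first assertion follows.

For the second, a subword inside one half is covered by induction. So is a proper suffix of the first half followed by a prefix of the second, by the first assertion. What remains is $I=W_j(b_+)I'$, with $I'$ a prefix of $W_j(b_-)$. The number $u=|1-b_+g_j|$ satisfies both $u\le\max\{1,4^jb_+\lambda\}$ and $u\le b_+-1=b_+/b_-$. Hence
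\[
|p_I|\le u\max\{1,4^jb_-\lambda\}\le\max\{1,4^jb_+\lambda\}\le\max\{1,\lambda\Sigma_I\}.\qedhere
\]
\end{proof}

For $T=2^t$, let $U=W_{t-1}(1)\cdots W_1(1)W_0(1)$. One period of $\mathcal S_T$ is obtained by inserting a step of size $1$ after every entry of $U$. Its length is $P=2(T-1)$, its steps lie in $[1,T^2/4]$, and their sum is $S=(T^2-1)/3+T-1\le T^2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an eigenvalue $\lambda\in(0,1]$. A full period multiplies its coordinate by $(1-\lambda)^{T-1}\Phi_t\in[0,\Phi_t]$. Moreover,
\[
\Phi_t\le1-g_{t-1}=1-\tfrac14T^2\lambda\Phi_{t-1}\le1-\tfrac14T^2\lambda\Phi_t.
\]
Therefore $\Phi_t<1$ and $(1-\Phi_t^2)^{-1}\le\Omega:=1+4/(T^2\lambda)$.

Extend the schedule periodically to negative times, and let $I(k,l)=(\beta_{k-l},\dots,\beta_{k-1})$. The effect of the initial state decays geometrically. So the second moment of the coordinate at time $k$ differs by $o(1)$ from the periodic sequence
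\begin{equation}\label{eq:v}
v_k=\sum_{l\ge0}p_{I(k,l)}(\lambda)^2\le\Omega\sum_{l=0}^{P-1}p_{I(k,l)}(\lambda)^2.
\end{equation}

\emph{At the end of a period.} For $l<P$, the word $I(0,l)$ consists of inserted unit steps and the last $\lfloor l/2\rfloor$ entries of $U$. For each $j<t$ there are $2^{j+1}$ values of $l$ with $2^j-1\le\lfloor l/2\rfloor<2^{j+1}-1$. For these, the entries of $U$ form a proper suffix of $W_j(1)$ followed by $W_{j-1}(1)\cdots W_0(1)$, so $|p_{I(0,l)}|\le\Phi_j$ by Lemma~\ref{lem:word}. By \eqref{eq:fejer} and \eqref{eq:v},
\begin{equation}\label{eq:end}
\lambda v_0\le\lambda\Omega\sum_{j<t}2^{j+1}\Phi_j^2\lesssim\Big(\lambda+\frac4{T^2}\Big)\min\{T,\lambda^{-1/2}\}\lesssim\sqrt\lambda+\frac1T.
\end{equation}
Summing over the eigenvalues and using $\sum\sqrt\lambda\le\sqrt{nr}$ gives the bound on $\Fi$.

\emph{At an arbitrary iteration.} The word $I=I(k,l)$ contains at least $\lfloor l/2\rfloor$ inserted unit steps. Its other entries either lie within one word $W_j(1)$, or form a suffix of one such word, some whole ones, and a prefix of another. Lemma~\ref{lem:word} therefore gives
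\[
p_I(\lambda)^2\le1+(1-\lambda)^{2\lfloor l/2\rfloor}\lambda^2\Sigma_I^2.
\]
By \eqref{eq:v}, $v_k\le\Omega P+e_k$, where
\[
e_k=\Omega\lambda^2\sum_{l<P}(1-\lambda)^{2\lfloor l/2\rfloor}\Sigma_{I(k,l)}^2\ge0.
\]
For $l<P$ we have $\Sigma_{I(k,l)}\le S$ and $\sum_{k=1}^P\Sigma_{I(k,l)}=lS$. Consequently,
\[
\sum_{k=1}^Pe_k\le\Omega\lambda^2S^2\sum_{l<P}l(1-\lambda)^{2\lfloor l/2\rfloor}\lesssim\Omega\,T^4\min\{\lambda^2T^2,1\}\lesssim T^4.
\]
Also $\lambda\Omega P\le2T\lambda+8/T$. So the maximum of $\lambda v_k$ over a period is $\lesssim\lambda T^4+1/T$, and its mean is $\lesssim\lambda T^3+1/T$. Summing over the eigenvalues completes \eqref{eq:upper}.
\end{proof}

Starting $\mathcal S_T$ at a uniformly random position in its period makes $\Fs=\Fa$. Hence the restriction of Theorem~\ref{thm:lower}(b) to deterministic rules is necessary.

\subsection{With Knowledge of the Spectrum}

We finish with the upper bound in Theorem~\ref{thm:wild}. If $r\ge n^{1/3}$, it follows from Theorem~\ref{thm:upper} with $T\ge n$. If $r<n^{1/3}$, we erase the largest eigenvalues one at a time. This device, and the cube root it produces, are familiar from the analysis of conjugate gradients\,\cite{al,sw}.

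Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\Q$. Put $d=\lceil n^{1/3}\rceil<n$ and $\nu=\nu_{d+1}\le r/d$. First run whole periods of $\mathcal S_T$, with $T\ge n$ and every step divided by $\nu$. After sufficiently many periods, \eqref{eq:end} bounds the contribution of the coordinates $i>d$ to the error by a constant times
\[
\sum_{i>d}\big(\sqrt{\nu\nu_i}+\nu/T\big)\lesssim\sqrt{\nu nr}\le r\sqrt{n/d}.
\]
Then take the steps $1/\nu_d,\dots,1/\nu_1$, in this order. For $i>d$ all their multipliers lie in $[0,1]$, so the second moment grows by at most $d$. A coordinate $i\le d$ is erased by the step $1/\nu_i$, and its later multipliers lie in $[0,1]$, so its final second moment is at most $d$. At the end of this round,
\[
\Delta_k\lesssim r\sqrt{n/d}+rd\lesssim n^{1/3}r.
\]
All second moments remain finite, so the round can be repeated indefinitely. This proves Theorem~\ref{thm:wild}. \qed

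\section{Conclusion and Outlook}\label{sec:conclusion}

We have found, up to constants, the worst-case noise floors of the linearised, unit-gain OEO-CIM on strictly convex problems with a feasible unconstrained minimiser and effective rank at most $r$, for $r\ge C_0\log n$. Every constant step-size leaves an error of order at least $n$. Periodic long steps reduce it to $n^{4/5}r^{1/5}$ at all iterations, to $n^{3/4}r^{1/4}$ on average, or to $\sqrt{nr}$ at chosen iterations. Feedback cannot improve the last two orders, except that $\sqrt{nr}$ can be beaten when $r\ll n^{1/3}$, with or without feedback, at the cost of errors exceeding $e^r$ at other iterations.

Several questions remain. We have not determined the exact orders in Theorem~\ref{thm:lower} for $r<C_0\log n$. Our bounds concern the state of the machine, as \eqref{eq:source} does, and do not cover momentum, matrix-valued step-sizes or the averaging of recorded states. Finally, long steps enlarge the fluctuations of the state, so the linearisation describes the hardware only when the noise is correspondingly small. The optimal floors with the sinusoidal transfer function at a fixed noise level are not addressed here.

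\end{document}
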